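\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\tmix}{t_\textup{mix}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\GG}{\mathsf{G}}

\title{A one-step contraction for hypergraph independent sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Hermon, Sly and Zhang that the Glauber
dynamics on the independent sets of an $n$-vertex $k$-uniform hypergraph of
maximum degree $\Delta$ mixes in $O(n\log n)$ steps if $\Delta\le c2^{k/2}$, or
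if the hypergraph is linear and $\Delta\le c2^k/k^2$. The enumeration of
space-time paths is replaced by a potential whose expectation contracts at every
step. The proof also allows hyperedges of any size at least $k$, and all of its
constants are absolute.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the Glauber dynamics for the uniform measure on the
independent sets of a hypergraph, that is, on the sets of vertices which contain
no hyperedge. Its purpose is to prove the main theorem of Hermon, Sly and
Zhang~\cite{HSZ} by an elementary argument, with no loss in the dependence on
the hyperedge size.

For graphs, independent sets can be approximately counted in polynomial time
when the maximum degree $\Delta$ is at most $5$, by work of Weitz~\cite{Weitz},
and Sly~\cite{Sly} showed that the problem is hard from $\Delta=6$ on. For
$k$-uniform hypergraphs, Bordewich, Dyer and Karpinski~\cite{BDK06,BDK08} proved
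rapid mixing for $\Delta\le k-2$ by path coupling, whereas Bez\'akov\'a,
Galanis, Goldberg, Guo and \v{S}tefankovi\v{c}~\cite{BGGGS} proved hardness for
$\Delta\ge5\cdot2^{k/2}$. Hermon, Sly and Zhang showed that the hardness bound
has the correct order, and that much larger degrees can be allowed in
\emph{linear} hypergraphs, where distinct hyperedges have at most one common
vertex. We prove their result \cite[Theorem~1.1]{HSZ} in the following form.

\begin{thm}\label{t:mixing}
Let $c=1/150$ and $k\ge2$. Let $G$ be a hypergraph with $n$ vertices and maximum
degree $\Delta$ whose hyperedges all have size at least $k$. Suppose that one of
the following holds:
\begin{enumerate}[\quad 1.]
\item $\Delta\le c2^{k/2}$.
\item $G$ is linear and $\Delta\le c2^k/k^2$.
\end{enumerate}
Then for all $0<\epsilon<1$ the mixing time of the Glauber dynamics satisfies
\[
  \tmix(\epsilon)\le5\lceil n\log(2n/\epsilon)\rceil .
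\]
\end{thm}

The theorem in~\cite{HSZ} is the bound $O(n\log n)$ for hyperedges of size
exactly $k$, with an unspecified absolute constant $c$. The extension to larger
hyperedges was anticipated there, and needs no additional argument here. We have
not optimized the constants. As in~\cite{HSZ}, one obtains a fully
polynomial-time randomized approximation scheme (FPRAS).

\begin{cor}\label{c:FPRAS}
The number of independent sets admits an FPRAS on the class of hypergraphs
covered by Theorem~\ref{t:mixing}.
\end{cor}

The proof in~\cite{HSZ} is in the spirit of information percolation~\cite{LS}.
It traces a discrepancy backwards in continuous time, shortens the resulting
path, sorts its steps into three kinds of branching, and estimates each kind
conditionally on the rest of the path. The closest simplification we know of is
due to Qiu, Wang and Zhang~\cite{QWZ}, who carry out such a path count for the
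systematic scan, where update times are deterministic. For that chain they
recover the bound $c2^k/k^2$ for linear hypergraphs and obtain $c2^{k/2}/k$ in
general. Feng, Guo, Wang, Wang and Yin~\cite{FGWWY} derandomized the scan for
$\Delta\le c2^{k/2}/k^2$. More recently, Liu, Wang, Yin, Zhang and
Zhou~\cite{LWYZZ} gave counting and sampling algorithms for arbitrary
constraints under the local lemma condition $4ep(D+1)^2\le1$; see also Jain,
Mizgerd and Pham~\cite{JMP}. In our setting the violation probability is
$p=2^{-k}$ and the dependency degree $D$ can be $k(\Delta-1)$, so this again
gives degrees of order $2^{k/2}/k$, by algorithms other than the Glauber
dynamics.

The paper~\cite{HSZ} also contains a separate theorem on random regular
hypergraphs, which we do not revisit.

\subsection{Proof Outline}

We run the discrete-time chain forwards from all initial states at once, and
maintain a set $D_t$ outside of which all the copies agree. A new discrepancy
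needs a hyperedge that meets $D_t$ and all of whose vertices were most recently
offered the value~$1$. When such a hyperedge threatens a vertex outside $D_t$,
we add \emph{all} of its missing vertices to $D_t$, and call them a cluster. A
vertex leaves its cluster when it is offered the value~$0$.

The reason for adding the whole hyperedge is that a value $1$ outside $D_t$ has
then never been used, and can be changed to $0$ without affecting any cluster.
In the same way, a value $1$ in a young cluster can be changed without affecting
the older ones. We therefore charge each new cluster to the \emph{oldest}
cluster $A$ met by its hyperedge $a$, and gain a factor $1/2$ for every vertex
of $a\setminus A$ (Lemma~\ref{l:flip}). This is the only place where dependence
has to be controlled.

It remains to weight the clusters by size so that their expected total weight
decreases. To guess the weights, measure time in units of $n$ steps. A cluster
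of size $m$ keeps its size for a time of order $1/m$, and each of the at most
$\Delta$ hyperedges of size $k$ containing it creates a cluster of size up to
$k-m$ at rate at most $(k-m)2^{-(k-m)}$. Over the two generations
$m\to k-m\to m$ the polynomial factors cancel and leave $\Delta^22^{-k}$. A
weight of order $2^{m/2}/m$ divides this product evenly between the two
generations. For linear hypergraphs the weight $m$ suffices.

The grand coupling, the dominating process $Y_t$ and the idea of activating a
hyperedge are taken from~\cite{HSZ}, and charging the oldest cluster is a
forward counterpart of their shortening of paths. The set $D_t$ is a form of
bounding chain~\cite{Huber}. Setting aside the vertices that have been used, so
as to keep control of the law of the others, is familiar from perfect
sampling~\cite{FH,GJL}. Weights for partly filled hyperedges appear in the path
coupling metric of~\cite{BDK06}. What we add is the decomposition into clusters
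ordered by age and the resulting one-step estimate.

Section~\ref{s:prelim} defines the clusters, Section~\ref{s:proof} proves
Theorem~\ref{t:mixing}, and Section~\ref{s:FPRAS} deduces
Corollary~\ref{c:FPRAS}. No result of the papers above is used in the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Definition of model}

Let $G=(V,F)$ with $V=\set{1,\dots,n}$. We regard each hyperedge $a\in F$ as a
subset of $V$, and fix a total order on $F$. Let $\pi$ be the uniform measure on
the independent sets of $G$.

At step $t$ the \emph{Glauber dynamics} draws an \emph{update} $(v_t,U_t)$
uniformly from $V\times\set{0,1}$, independently of the past. If $U_t=0$ then
$X_t=X_{t-1}\setminus\set{v_t}$. If $U_t=1$ then $X_t=X_{t-1}\cup\set{v_t}$,
unless this set contains a hyperedge $a$. In that case we say that $a$
\emph{blocks} the update, and $X_t=X_{t-1}$. A blocking hyperedge necessarily
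contains $v_t$. The transition matrix is symmetric, so $\pi$ is stationary. We
write $\tmix(\epsilon)$ for the least number of steps after which the law of the
chain, from every initial state, has total variation distance less than
$\epsilon$ from $\pi$.

\subsection{Update sequence and grand coupling}

Fix an integer $T\ge n$. We start a copy of the chain from each independent set
at time $-T$, and drive all copies by the same update sequence
$\xi=((v_t,U_t))_{t>-T}$. Let $\GG$ be the event that every vertex appears among
$v_{-T+1},\dots,v_0$.

Throughout, $\P$ and $\E$ denote probability and expectation \emph{conditioned
on $\GG$}. This event involves only the vertices chosen up to time $0$. So under
$\P$ the values $U_t$ are still independent fair bits, independent of the
sequence $(v_t)$, and each update after time $0$ is still uniform and
independent of the earlier ones.

For $t\ge0$ let $Y_t$ be the set of vertices whose last update at or before time
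$t$ has value $1$, whether or not it was blocked. An update with value $0$
always succeeds, so every copy of the chain satisfies
\begin{equation}\label{e:dom}
  X_t\subseteq Y_t\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Clusters and activation}

For each $t\ge0$ we define disjoint sets $C^s_t\subseteq V$, $s\in\mathbb Z$,
called \emph{clusters}. The index $s$ should be read as the date of birth. Write
\[
  D_t\equiv\bigcup_sC^s_t,\qquad D^s_t\equiv\bigcup_{s'\le s}C^{s'}_t .
\]

\begin{dfn}\label{d:clusters}
At time $0$ let $C^{-v}_0=\set v$ for each $v\in V$, and let all other clusters
be empty. A hyperedge $a$ is \emph{activated} at time $t\ge1$ if
\begin{equation}\label{e:active}
  v_t\in a\setminus D_{t-1},\qquad a\cap D_{t-1}\ne\emptyset,
  \qquad a\subseteq Y_t .
\end{equation}
Note that this forces $U_t=1$. The clusters at time $t$ are those at time $t-1$,
with the following changes.
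\begin{enumerate}[\quad 1.]
\item (Deletion.) If $U_t=0$, then $v_t$ is removed from its cluster, if it has
one.
\item (Birth.) If some hyperedge is activated at time $t$, then
$C^t_t=a\setminus D_{t-1}$, where $a$ is the first activated hyperedge in the
order on $F$.
\end{enumerate}
\end{dfn}

After a birth we have $v_t\in a\subseteq D_t$. Call a set \emph{admissible} if
it has at most one vertex or is contained in a hyperedge. By construction every
cluster is admissible.

\begin{lem}\label{l:agree}
For every $t\ge0$, any two copies $X_t,X'_t$ of the chain agree outside $D_t$.
\end{lem}

\begin{proof}
We use induction, starting from $D_0=V$. At step $t$ only $v_t$ can change its
state or leave $D_{t-1}$, so only $v_t$ needs to be checked. If $U_t=0$ it lies
in neither copy. Suppose that $U_t=1$ and $v_t\notin D_t$. Then
$v_t\notin D_{t-1}$ and no hyperedge is activated. If $a$ blocks the update in
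one copy, then $v_t\in a\subseteq Y_t$ by~\eqref{e:dom}. As $a$ is not
activated, it must be disjoint from $D_{t-1}$. Thus $X_{t-1}$ and $X'_{t-1}$
agree on $a$, and $a$ blocks the update in the other copy too. The update is
therefore blocked in both copies or in neither, and they agree at $v_t$.
\end{proof}

\section{General and linear hypergraphs}\label{s:proof}

\subsection{Recursion of one step}

We need two lemmas. The first says that, given one cluster, any further values
$1$ which do not belong to older clusters are no more likely than for
independent fair bits.

\begin{lem}\label{l:flip}
For all $t\ge0$, $s\le t$ and $A,B\subseteq V$,
\[
  \P\big(C^s_t=A,\ B\subseteq Y_t\setminus D^s_t\big)\le2^{-|B|}\,\P(C^s_t=A).
\]
\end{lem}

The second is deterministic. Given numbers $0<d_1\le d_2\le\cdots$, put
\[
  w(j)\equiv d_1+\dots+d_j,\qquad g(j)\equiv jd_j,\qquad
  h(j)\equiv j2^{1-j}w(j),
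\]
with $w(0)=g(0)=h(0)=0$. Then $w$ is increasing and $w\le g$. Here $w(j)$ is the
weight of a cluster of size $j$, while $g$ will account for deletions and $h$
for births.

\begin{lem}\label{l:weights}
Under either condition of Theorem~\ref{t:mixing}, the numbers $d_j$ can be
chosen so that every admissible set $A$ satisfies
\begin{equation}\label{e:weights}
  \sum_{a\in F:\,a\cap A\ne\emptyset}h(|a\setminus A|)\le\tfrac12\,g(|A|).
\end{equation}
\end{lem}

Both lemmas are proved in Section~\ref{s:remaining}. Together they show that the
total weight $\Phi_t\equiv\sum_sw(|C^s_t|)$ contracts in expectation.

\begin{thm}\label{t:onestep}
With the weights of Lemma~\ref{l:weights}, for all $t\ge0$,
\[
  \E\Phi_{t+1}\le\Big(1-\frac1{4n}\Big)\E\Phi_t .
\]
\end{thm}

\begin{proof}
Let $S\equiv\E\sum_sg(|C^s_t|)$, so that $S\ge\E\Phi_t$. At step $t+1$ a cluster
of size $j\ge1$ loses a vertex with probability $j/(2n)$, and its weight then
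drops by $d_j$. Hence
\begin{equation}\label{e:drift}
  \E\Phi_{t+1}=\E\Phi_t-\frac{S}{2n}+\E\,w(|C^{t+1}_{t+1}|).
\end{equation}

Suppose that a cluster is born at time $t+1$ from the hyperedge $a$. Let $s$ be
the least index for which $C^s_t$ meets $a$, and let $A=C^s_t$. The new cluster
is contained in $a\setminus A$, so its weight is at most $w(|a\setminus A|)$. By
\eqref{e:active} and the minimality of $s$, there is $v\in a\setminus A$ such
that
\[
  (v_{t+1},U_{t+1})=(v,1),\qquad C^s_t=A,\qquad
  a\setminus(A\cup\set v)\subseteq Y_t\setminus D^s_t .
\]
For fixed $s,A,a,v$, the first of these events has probability $1/(2n)$ and is
independent of the other two. By Lemma~\ref{l:flip}, the other two hold together
with probability at most $2^{1-|a\setminus A|}\P(C^s_t=A)$. Summing over the
$|a\setminus A|$ choices of $v$, and then over $a$, $A$ and $s$, we get
\[
  \E\,w(|C^{t+1}_{t+1}|)
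  \le\frac1{2n}\sum_{s\le t}\sum_A\P(C^s_t=A)
  \sum_{a:\,a\cap A\ne\emptyset}h(|a\setminus A|)
  \le\frac S{4n},
\]
where the last step is~\eqref{e:weights}. Substituting in~\eqref{e:drift} and
using $S\ge\E\Phi_t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mixing}]
Take $T=\lceil n\log(2n/\epsilon)\rceil$. Before conditioning, $\GG$ fails with
probability at most $n(1-1/n)^T<\epsilon/2$. We have $\Phi_0=nd_1$, and
$\Phi_t\ge d_1$ whenever $D_t\ne\emptyset$. So by Markov's inequality and
Theorem~\ref{t:onestep},
\[
  \P(D_{4T}\ne\emptyset)\le n\Big(1-\frac1{4n}\Big)^{4T}\le\frac\epsilon2 .
\]
By Lemma~\ref{l:agree}, all copies coincide at time $4T$, that is, after $5T$
steps, except with unconditional probability less than $\epsilon$. Comparing any
copy with one whose initial state is drawn independently from $\pi$ shows that
$\tmix(\epsilon)\le5T$.
\end{proof}

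\subsection{Remaining lemmas}\label{s:remaining}

\begin{proof}[Proof of Lemma~\ref{l:flip}]
Fix $t,s,A$ and let $\EE(B)$ be the event on the left-hand side. Since
$\EE(\emptyset)=\set{C^s_t=A}$, it suffices to show that
\begin{equation}\label{e:half}
  \P(\EE(B))\le\tfrac12\,\P(\EE(B\setminus\set u))\qquad\text{for }u\in B.
\end{equation}
Let $\xi\in\EE(B)$, and let $r$ be the time of the last update of $u$ at or
before $t$. Then $U_r=1$. Let $\xi'$ be obtained from $\xi$ by changing $U_r$ to
$0$. As $r$ depends only on the sequence of vertices, the map $\xi\mapsto\xi'$
is injective and preserves probability.

Under $\xi$ the vertex $u$ receives no value $0$ at times $r,\dots,t$, so it
cannot leave a cluster at these times. Since $u\notin D^s_t(\xi)$, it follows
that
\begin{equation}\label{e:unused}
  u\notin D^s_q(\xi)\qquad\text{whenever }\max(r-1,0)\le q\le t .
\end{equation}

We claim that at each time $0\le q\le t$ the clusters of index at most $s$ are
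the same under $\xi$ and $\xi'$. This is clear if $q=0$ or $q<r$. Otherwise,
assume it at time $q-1$ and consider the two rules of
Definition~\ref{d:clusters}.
\begin{enumerate}[\quad 1.]
\item The only additional deletion called for by $\xi'$ is that of $u$ at time
$r$. By~\eqref{e:unused} it does not affect a cluster of index at most $s$.
\item A birth at time $q$ matters only if $q\le s$. In that case
$D_{q-1}=D^s_{q-1}$ is the same for both sequences, while
$Y_q(\xi')=Y_q(\xi)\setminus\set u$. By~\eqref{e:active}, the hyperedges
activated under $\xi'$ are exactly those activated under $\xi$ that avoid $u$.
So if none is activated under $\xi$, none is under $\xi'$. Otherwise the first
one activated under $\xi$ lies in $D_q(\xi)=D^s_q(\xi)$, and avoids $u$
by~\eqref{e:unused}. It is then also the first one activated under $\xi'$, and
the same cluster is born.
\end{enumerate}
This proves the claim. Since $Y_t(\xi')=Y_t(\xi)\setminus\set u$, we conclude
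that $\xi'\in\EE(B\setminus\set u)\setminus\EE(B)$. Thus $\EE(B)$ and its image
are disjoint subsets of $\EE(B\setminus\set u)$ of equal probability, which
gives~\eqref{e:half}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:weights}]
If $A$ meets no hyperedge there is nothing to prove. We may therefore assume
that $A$ is a non-empty subset of a hyperedge $b$.

\smallskip
\noindent 1. \emph{General hypergraphs.} Take $d_j=2^{j/2}/(j+2)$. This sequence
increases, because $d_{j+1}/d_j\ge3\sqrt2/4>1$. Using $j/(j-i)\le i+1$ for
$0\le i<j$, we have
\[
  jw(j)=2^{j/2}\sum_{i=0}^{j-1}\frac{j\,2^{-i/2}}{j-i+2}
  \le2^{j/2}\sum_{i\ge0}(i+1)2^{-i/2}
  =\frac{2^{j/2}}{(1-2^{-1/2})^2}\le12\cdot2^{j/2},
\]
and so $h(j)\le24\cdot2^{-j/2}$. A hyperedge $a$ with $|a\cap A|=m\ge1$ has
$|a\setminus A|\ge k-m$, whence
\[
  h(|a\setminus A|)\le24\cdot2^{-k/2}\,2^{m/2}
  =24\cdot2^{-k/2}(m+2)d_m\le72\cdot2^{-k/2}\,m\,d_{|A|}.
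\]
Since $\sum_a|a\cap A|\le\Delta|A|$, the sum in~\eqref{e:weights} is at most
$72\Delta2^{-k/2}g(|A|)\le72c\,g(|A|)$, and $72c<1/2$.

\smallskip
\noindent 2. \emph{Linear hypergraphs.} Take $d_j=1$, so that $g(j)=j$ and
$h(j)=j^22^{1-j}$. The maximum of $h$ is $h(3)=9/4$, and $h$ decreases from
there on. Also $1\le\Delta\le2^k/(150k^2)$ forces $k\ge16$. The hyperedges which
meet $A$ in exactly one vertex contribute at most
\[
  \Delta|A|\,h(k-1)\le4\Delta k^22^{-k}|A|\le|A|/4 .
\]
By linearity, the only hyperedge that can meet $A$ in two or more vertices is
$b$, and then $|A|\ge2$. If $|A|\ge9$, it contributes at most $9/4\le|A|/4$. If
$2\le|A|\le8$, then $|b\setminus A|\ge8$ and it contributes at most
$h(8)=1/2\le|A|/4$. The total is at most $|A|/2$, as required.
\end{proof}

\section{From sampling to counting}\label{s:FPRAS}

We finish with the usual reduction, which goes back to Jerrum, Valiant and
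Vazirani~\cite{JVV}.

\begin{proof}[Proof of Corollary~\ref{c:FPRAS}]
Let $G_i$ consist of the vertices $1,\dots,i$ and the hyperedges of $G$
contained in $\set{1,\dots,i}$. Let $Z_i$ be its number of independent sets,
with $Z_0=1$. Theorem~\ref{t:mixing} applies to every $G_i$. The ratio
$p_i\equiv Z_{i-1}/Z_i$ is the probability that a uniform independent set of
$G_i$ omits $i$. It is at least $1/2$, since removing $i$ preserves
independence.

Given $0<\epsilon<1$, make $O(n^2\epsilon^{-2}\log(2n))$ independent runs of the
dynamics on $G_i$, each to total variation accuracy $\epsilon/(16n)$, and let
$\hat p_i$ be the fraction of outputs that omit $i$. By Hoeffding's inequality,
$|\hat p_i-p_i|\le\epsilon/(8n)$ with probability at least $1-1/(4n)$. So with
probability at least $3/4$ every $\hat p_i$ has relative error at most
$\epsilon/(4n)$, and then $\prod_i\hat p_i^{-1}$ approximates
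$Z_n=\prod_ip_i^{-1}$ with relative error at most $\epsilon$. The running time
is polynomial in $1/\epsilon$ and the size of $G$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGGGS}
I.~Bez\'akov\'a, A.~Galanis, L.~A. Goldberg, H.~Guo, and D.~\v{S}tefankovi\v{c}.
Approximation via correlation decay when strong spatial mixing fails.
\emph{SIAM J. Comput.}, 48(2):279--349, 2019.

\bibitem{BDK06}
M.~Bordewich, M.~Dyer, and M.~Karpinski.
Stopping times, metrics and approximate counting.
In \emph{Proceedings of ICALP}, 2006.

\bibitem{BDK08}
M.~Bordewich, M.~Dyer, and M.~Karpinski.
Path coupling using stopping times and counting independent sets and colorings
in hypergraphs.
\emph{Random Structures Algorithms}, 32(3):375--399, 2008.

\bibitem{FGWWY}
W.~Feng, H.~Guo, C.~Wang, J.~Wang, and Y.~Yin.
Towards derandomising Markov chain Monte Carlo.
arXiv:2211.03487, 2022.

\bibitem{FH}
J.~A. Fill and M.~Huber.
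The randomness recycler: a new technique for perfect sampling.
In \emph{Proceedings of FOCS}, 2000.

\bibitem{GJL}
H.~Guo, M.~Jerrum, and J.~Liu.
Uniform sampling through the Lov\'asz local lemma.
\emph{J. ACM}, 66(3), 2019.

\bibitem{HSZ}
J.~Hermon, A.~Sly, and Y.~Zhang.
Rapid mixing of hypergraph independent sets.
\emph{Random Structures Algorithms}, 54(4):730--767, 2019. arXiv:1610.07999.

\bibitem{Huber}
M.~Huber.
Perfect sampling using bounding chains.
\emph{Ann. Appl. Probab.}, 14(2):734--753, 2004.

\bibitem{JMP}
V.~Jain, C.~Mizgerd, and H.~T. Pham.
A general counting and sampling Lov\'asz local lemma.
arXiv:2609.23671, 2026.

\bibitem{JVV}
M.~Jerrum, L.~Valiant, and V.~Vazirani.
Random generation of combinatorial structures from a uniform distribution.
\emph{Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{LWYZZ}
H.~Liu, C.~Wang, Y.~Yin, Y.~Zhang, and C.~Zhou.
A counting and sampling Lov\'asz local lemma.
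arXiv:2608.08616, 2026.

\bibitem{LS}
E.~Lubetzky and A.~Sly.
Information percolation and cutoff for the stochastic Ising model.
\emph{J. Amer. Math. Soc.}, 29(3):729--774, 2016.

\bibitem{QWZ}
G.~Qiu, Y.~Wang, and C.~Zhang.
A perfect sampler for hypergraph independent sets.
arXiv:2205.02050, 2022.

\bibitem{Sly}
A.~Sly.
Computational transition at the uniqueness threshold.
In \emph{Proceedings of FOCS}, 2010.

\bibitem{Weitz}
D.~Weitz.
Counting independent sets up to the tree threshold.
In \emph{Proceedings of STOC}, 2006.

\end{thebibliography}
\end{document}
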